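# Growth factors of Hadamard matrices and flat orthogonal matrices under partial pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard orthogonal example of exponential growth in Gaussian elimination with partial pivoting (GEPP) has entries close to 1. We ask how much growth survives when all entries must be small, and in particular whether a Hadamard matrix can have exponential growth. We work in exact arithmetic with the usual tie-breaking rule. When $n$ is a power of two, we construct Hadamard matrices of order $n$ with GEPP growth at least $2^{n/2-\mathcal O(n/\log n)}$. A simpler construction exceeds $10^{18}$ at order 160. No Hadamard matrix of large order exceeds $2^{n-2n/\log_2 n}$. For orthogonal matrices of order at most $n$ with entries bounded by $\mu\le 1$, we prove the upper bound $8\mu^{-1}2^{n-2/\mu}$. We show that the worst case is $2^{n-(2+o(1))/\mu}$ when $1/\mu$ lies between a suitable power of $\log n$ and $\sqrt n$ divided by that power.

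## 1. Introduction and motivations

Gaussian elimination (GE) reduces a nonsingular matrix $A=A^{(1)}$ of order $n$ to triangular form through matrices $A^{(k)}$ whose first $k-1$ columns vanish below the diagonal. Since Wilkinson [22], its stability has been measured by the *growth factor*
$$\rho(A)=\frac{\max_{i,j,k}|A^{(k)}_{ij}|}{\max_{i,j}|A_{ij}|}.$$
With partial pivoting (GEPP) the worst case is $2^{n-1}$. With complete pivoting (GECP) it is quasi-polynomial, by Wilkinson's upper bound and a recent lower bound of Shah and Urschel [19]. Much is now known about how rare large GEPP growth is for Gaussian matrices [14, 20, 21]. A complementary problem is to decide which structures exclude it.

Perfect conditioning does not. Barlow and Zha [2] found orthogonal matrices $Q_n$ with exponential growth. Peca-Medlin [17] computed them explicitly and showed that their GEPP growth is $(1+o(1))2^{n-1}/\sqrt3$. That computation also shows that the largest entry of $Q_n$ tends to 1.

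The other familiar orthogonal examples of large growth are *flat*, meaning that all their entries are small. Higham and Higham [13] showed that an orthogonal matrix with entries bounded by $\mu$ has growth at least $\mu^{-2}$ under any pivoting strategy. This gives growth of order at least $n/\log n$ for typical Haar orthogonal matrices [12], and at least $n$ for Hadamard matrices.

We study whether flatness and exponential growth can occur together. The extreme case is that of Hadamard matrices, which a remark in [17] singles out as a natural restriction of the orthogonal group. We have found no GEPP lower bound better than $n$ for them in the literature. We show that their worst case is exponential.

### 1.1. Outline of paper

Section 2 states the questions and a basic lemma. Section 3 constructs Hadamard matrices with exponential growth in every order $8N$, where $N\ge4$ is a Hadamard order (Corollary 3.4). It then improves the rate for powers of two and gives an upper bound (Theorem 3.6). Section 4 determines the trade-off between entry size and growth for orthogonal matrices, except within polylogarithmic factors of the extreme entry sizes (Theorem 4.1). Proofs are postponed to Sections 5 and 6.

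### 1.2. Background and notation

All numerical matrices are real, and $\mathrm O(n)$ is the orthogonal group. Let $\mathcal H_n$ be the set of Hadamard matrices, those $H\in\{\pm1\}^{n\times n}$ with $HH^T=nI$. We write $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, use $\|\cdot\|_p$ for vector and induced norms, and use MATLAB notation for submatrices.

From now on $\rho$ denotes GEPP growth in exact arithmetic. **Ties go to the first entry of largest magnitude**, as in Wilkinson's worst-case example. For a set $\mathcal S$ of nonsingular matrices, put $g(\mathcal S)=\sup_{A\in\mathcal S}\rho(A)$.

A matrix is *partially pivoted* if it equals $LU$, with $U$ upper triangular, $L$ unit lower triangular and $\|L\|_{\max}\le1$. Every nonsingular matrix has a row permutation that is partially pivoted and has the same growth. We call a tall matrix $X$ *dominant* if it vanishes above its diagonal and each diagonal entry is nonzero and of largest magnitude in its column.

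## 2. Large growth

Work on Hadamard growth has concentrated on complete pivoting. Cryer [5] conjectured that the GECP growth of every $H\in\mathcal H_n$ is $n$. This was verified for Sylvester matrices [6] and for orders 12 and 16 [9, 15]; see [18] for related butterfly matrices. For partial pivoting, exponential growth is known to persist for sparse matrices [19, 23].

Let $\mathcal F_n(\mu)$ be the set of orthogonal matrices $Q$ of order at most $n$ with $\|Q\|_{\max}\le\mu$. Our questions are the following. *Is $g(\mathcal H_n)$ polynomial or exponential in $n$? How does $g(\mathcal F_n(\mu))$ depend on $\mu$?*

All our lower bounds use one elementary lemma.

**Lemma 2.1.** *Let $Q\in\mathrm O(n)$ and $1\le k<n$. Suppose $Q_{:,1:k}=XU$ with $X$ dominant and $U$ upper triangular. Partition $Q$ so that $Q_{11}$ has order $k$. Then $Q_{11}$ and $Q_{22}$ have the same least singular value $\sigma>0$, the active block after $k$ steps of GEPP is $Q_{22}^{-T}$, and*
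$$\rho(Q)\ge\frac{1}{(n-k)\,\|Q\|_{\max}\,\sigma}.$$

*Proof.* The matrix $U$ is nonsingular, and the pivot candidates at step $j\le k$ are the entries of $U_{jj}X_{j:n,j}$. So no interchange occurs and $Q_{11}$ is nonsingular. The Schur complement of $Q_{11}$ is the inverse of $(Q^{-1})_{22}=Q_{22}^T$. The identities $Q_{11}^TQ_{11}=I-Q_{21}^TQ_{21}$ and $Q_{22}Q_{22}^T=I-Q_{21}Q_{21}^T$ show that the least singular values agree. Finally, $\|Q_{22}^{-1}\|_{\max}\ge\|Q_{22}^{-1}\|_2/(n-k)$. ∎

## 3. Large GEPP growth factors for $\mathcal H_n$

### 3.1. Exponential Hadamard growth models

We will make GEPP solve an unstable banded recurrence while it acts on a matrix with no zero entries. The recurrence is encoded in a small polynomial matrix. By a *monomial* we mean $\pm z^e$ with $e\ge0$.

**Definition 3.1.** The *doubling matrices* form the smallest class that contains $[1]$ and is closed under these operations:

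- permuting rows or columns, or multiplying a column by a monomial;
- forming $\begin{bmatrix}X&X\\Y&-Y\end{bmatrix}$ from two members $X,Y$ of the same order.

A *seed* of order $K$ and degree $D\ge1$ is a $K\times K$ matrix $T(z)=\sum_eT_ez^e$, with $T_0$ unit lower triangular, whose rows are chosen from two doubling matrices $M_0(z),M_1(z)$ of order $K$ and degree at most $D$.

Given a seed, let $\mathcal T$ be the infinite block lower triangular Toeplitz matrix with $(s,s')$ block $T_{s-s'}$. Let $\mathcal T_m$ be its leading $m\times m$ submatrix.

**Proposition 3.2.** *Let $T(z)$ be a seed of order $K$ and degree $D$, and let $N>2D$ be the order of a Hadamard matrix. Then some $H\in\mathcal H_{2KN}$ satisfies*
$$\rho(H)\ge\frac2{\sqrt N}\,\big\|\mathcal T_{K(N-2D)}^{-1}\big\|_2 .$$

The construction is explicit. It assembles a large orthogonal matrix from small ones, in the spirit of Craigen's weaving [4].

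**Example 3.3.** Let
$$M_0=\begin{bmatrix}1&-z&-z&-z\\1&z&z&-z\\-1&-1&1&-z\\1&-1&1&z\end{bmatrix},\qquad M_1=\begin{bmatrix}-1&1&-z&-z\\-1&1&z&z\\-1&-1&-1&1\\1&1&-1&1\end{bmatrix}.$$
Both are doubling matrices. In terms of their columns $c_1,\dots,c_4$, the block form of Definition 3.1 appears as $[c_1,c_2,-c_4/z,c_3]$ for $M_0$ and as $[c_1,c_3,-c_2,c_4]$ for $M_1$. Their first rows, followed by their third rows, form the seed
$$T(z)=\begin{bmatrix}1&-z&-z&-z\\-1&1&-z&-z\\-1&-1&1&-z\\-1&-1&-1&1\end{bmatrix}.$$
Here $\mathcal T$ is Toeplitz with first column $(1,-1,-1,-1,0,\dots)^T$. The first column of its inverse is the tribonacci sequence $y_0,y_1,\ldots=1,1,2,4,7,13,\ldots$. By induction $y_j\ge\tau^{j-1}$, where $\tau=1.839\ldots$ is the real root of $\tau^3=\tau^2+\tau+1$.

Taking $K=4$ and $D=1$ in Proposition 3.2, and using the entry $y_{4N-9}$, gives the following.

**Corollary 3.4.** *If $N\ge4$ is the order of a Hadamard matrix and $n=8N$, then*
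$$g(\mathcal H_n)\ge 2\tau^{n/2-10}/\sqrt N .$$
*In particular, $g(\mathcal H_{160})>10^{18}$.*

### 3.2. Worst-case GEPP Hadamard growth factors

Larger seeds bring the growth per step arbitrarily close to 2.

**Proposition 3.5.** *Let $d\ge4$ be a power of two. There is a seed of order $K=2^d$ and degree $2d$ such that $\|\mathcal T_m^{-1}\|_2\ge2^{(1-2/d)m-d}$ for every positive multiple $m$ of $K$.*

**Theorem 3.6.** *As $n\to\infty$ through powers of two,*
$$g(\mathcal H_n)\ge 2^{\,n/2-\mathcal O(n/\log n)}.$$
*For all sufficiently large $n$, every $H\in\mathcal H_n$ satisfies $\rho(H)\le2^{\,n-2n/\log_2n}$.*

**Remark 3.7.** GECP growth is at most quasi-polynomial. So the same lower bound holds on $\mathcal H_n$ for the difference between GEPP and GECP growth, the quantity studied in [17].

**Remark 3.8.** We do not determine the exponential rate of $g(\mathcal H_n)$. Our construction controls only the first $n/2$ steps, so this method cannot pass $2^{n/2}$. We also do not know whether one Hadamard matrix can have exponential growth under every tie-breaking rule.

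## 4. Large GEPP growth factors for $\mathcal F_n(\mu)$

**Theorem 4.1.** *If $0<\mu\le1$, then every $Q\in\mathcal F_n(\mu)$ satisfies*
$$\rho(Q)\le 8\mu^{-1}\,2^{\,n-2/\mu}.$$
*Conversely, there is an absolute constant $C$ such that, for large $n$ and $(\log n)^C/\sqrt n\le\mu\le1$,*
$$\log_2g(\mathcal F_n(\mu))\ge n-\frac2\mu-(\log n)^C\Big(1+\frac1{\mu^2\sqrt n}\Big).$$
*In particular, if $(\log n)^{C+1}\le1/\mu\le\sqrt n/(\log n)^{C+1}$, then*
$$g(\mathcal F_n(\mu))=2^{\,n-(2+o(1))/\mu}.$$

In the construction, about $1/\mu$ doubling steps are lost at each end of the elimination. The upper bound adapts the uncertainty principle of Donoho and Stark [8] and Elad and Bruckstein [10], and its $2/\mu$ is the constant in [10].

**Remark 4.2.** Entries of size $(\log n)^{C+1}/\sqrt n$ already allow growth $2^{n-\sqrt n}$ for large $n$. By Theorem 3.6, Hadamard matrices fall well short of this.

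**Remark 4.3.** Ties are not essential to Theorem 4.1. Let $Q=LU$ be orthogonal and partially pivoted. Put $L_\varepsilon=I+(1-\varepsilon)(L-I)$, and let $Q_\varepsilon$ be the orthogonal QR factor of $L_\varepsilon U$. Its unit lower triangular factor is $L_\varepsilon$, so GEPP meets no ties near $Q_\varepsilon$. As $\varepsilon\downarrow0$, we have $Q_\varepsilon\to Q$ and $\rho(Q_\varepsilon)\to\rho(Q)$. Thus all our examples, including the scaled Hadamard matrices, are limits of open subsets of the orthogonal group with nearly the same growth.

## 5. Proofs of results in Section 3

**Lemma 5.1.** *Let $M(z)$ be a doubling matrix of order $K$. Its entries are monomials and $M(z)M(1/z)^T=KI$. Moreover, there are permutation matrices $P,\Pi$ and an upper triangular matrix $R$, with every column of 1-norm one, such that $PM(1)\Pi R$ is unit lower triangular.*

*Proof.* The first two properties are preserved by each operation in Definition 3.1. For the last, permutations are absorbed in $P$ and $\Pi$, and column signs are absorbed in $R$. For the block operation, set $z=1$ and permute rows so that $X\Pi_XR_X$ and $Y\Pi_YR_Y$ are unit lower triangular. Then
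$$\begin{bmatrix}X&X\\Y&-Y\end{bmatrix}\begin{bmatrix}\Pi_X&0\\0&\Pi_Y\end{bmatrix}\begin{bmatrix}R_X&\frac12\Pi_X^T\Pi_YR_Y\\0&-\frac12R_Y\end{bmatrix}=\begin{bmatrix}X\Pi_XR_X&0\\Y\Pi_XR_X&Y\Pi_YR_Y\end{bmatrix}.\qquad ∎$$

*Proof of Proposition 3.2.* We substitute a cyclic shift for $z$. A full cycle would wrap around and destroy triangularity, so each of $M_0,M_1$ gets its own shift with $D$ fixed points.

**The Hadamard matrix.** Let
$$J_0=\{1,\dots,D\},\qquad J_1=\{D+1,\dots,2D\},\qquad J=\{2D+1,\dots,N\}.$$
For $h=0,1$, let $Z_h$ be the matrix of the permutation that fixes $J_h$ pointwise and sends each element of $J_{1-h}\cup J$ to the next one in that set, cyclically. Write $M_h(z)=\sum_eM_{h,e}z^e$ and put
$$W_h=\sum_eZ_h^e\otimes M_{h,e}.$$
By Lemma 5.1, $W_hW_h^T=KI$. Index columns by pairs $(s,c)$ with $1\le s\le N$ and $1\le c\le K$. Since the entries of $M_h$ are monomials, we have the following property.

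> $(*)$ For each $c$, each row of $W_h$ has exactly one nonzero entry in the columns $(1,c),\dots,(N,c)$, and that entry is $\pm1$.

Let $S=L_SU_S\in\mathcal H_N$ be partially pivoted. By $(*)$, the matrix $H_h=W_h(S\otimes I_K)$ has entries $\pm1$, so $H_h\in\mathcal H_{KN}$. Our matrix $H$ will be a row and column permutation of
$$\begin{bmatrix}H_0&H_0\\H_1&-H_1\end{bmatrix}\in\mathcal H_{2KN}.$$

**The row order.** Let $P_h,\Pi_h,R_h$ be given by Lemma 5.1 for $M_h$. For $s=1,\dots,N$ in turn, select $K$ rows of $\begin{bmatrix}W_0\\W_1\end{bmatrix}$ as follows.

- If $s\in J_h$, take block row $s$ of $W_h$, permuted by $P_h$. Its only nonzero block is $P_hM_h(1)$, in block column $s$.
- If $s\in J$, take from block row $s$ of $W_0$ and $W_1$ the rows that correspond to the rows of $T(z)$. A term of degree $e$ lies in block column $s-e$ if $s-e\in J$. Otherwise it lies in a block column in $J_0\cup J_1$, because $e\le D$.

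Move these $KN$ rows to the top. Call the reordered matrix $W$ and its top half $W_{\rm top}$. Then $W_{\rm top}$ is block lower triangular, and its trailing part indexed by $J$ is $\mathcal T_{K(N-2D)}$.

**The column order.** Let $\Pi$ and $R$ be block diagonal, with blocks $\Pi_h$ and $R_h$ for $s\in J_h$, and identity blocks for $s\in J$. Order the rows of $H$ as in $W$, and its columns so that its left half is
$$W(S\otimes I)\Pi=X\cdot R^{-1}\Pi^T(U_S\otimes I)\Pi,\qquad X=W(L_S\otimes I)\Pi R .$$
The matrix $\Pi^T(U_S\otimes I)\Pi$ is block upper triangular with scalar diagonal blocks. So the factor to the right of $X$ is upper triangular.

The top half of $X$ is block lower triangular, with diagonal blocks $P_hM_h(1)\Pi_hR_h$ or $T_0$. It is therefore unit lower triangular. Every column of $(L_S\otimes I)\Pi R$ has the form $L_Se_s\otimes u$ with $\|u\|_1=1$. By $(*)$, every entry of $X$ has the form $\sum_c\pm(L_S)_{s_c,s}\,u_c$ for some indices $s_c$, and so has magnitude at most 1. Hence $X$ is dominant.

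Apply Lemma 2.1 to $H/\sqrt n$, with $n=2KN$ and $k=n/2$. Since $H_{11}=W_{\rm top}(S\otimes I)\Pi$,
$$\rho(H)\ge2\|H_{11}^{-1}\|_2=\frac2{\sqrt N}\|W_{\rm top}^{-1}\|_2\ge\frac2{\sqrt N}\big\|\mathcal T_{K(N-2D)}^{-1}\big\|_2.\qquad ∎$$

*Proof of Proposition 3.5.* We use Golay's recursion for complementary sequences [11], with delays as in [3], but let the delays depend on position.

**An index set.** Write $d=2^k$, and let $\Gamma=(\mathbb Z/2^{d-k}\mathbb Z)\times\mathbb F_2^k$, a group of order $K$. List $\mathbb F_2^k$ as $b_0=0,b_1,\dots,b_{d-1}$ so that the last $k$ elements form a basis. Set $b_d=0$ and
$$v_i=(2^{i-1},\,b_i-b_{i-1}),\qquad1\le i\le d .$$
The last $k$ of these form a basis of $\{0\}\times\mathbb F_2^k$. It follows that $\Gamma_i=\langle v_{i+1},\dots,v_d\rangle$ has order $2^{d-i}$ for $0\le i\le d$.

Since $v_1+\dots+v_d=(-1,0)$, the elements
$$x_{td+i}=(-t,0)+v_1+\dots+v_i=(2^i-1-t,\ b_i),\qquad0\le t<K/d,\quad0\le i<d,$$
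list $\Gamma$ without repetition, and $x_{j+1}=x_j+v_i$ whenever $i\equiv j+1\pmod d$. Here $x_K=x_0$. We index rows and columns by $\Gamma$ in this order.

Define $\Lambda_i(z)e_{x_j}=-z^{\delta}e_{x_j+v_i}$, where
$$\delta=\begin{cases}0,&i\equiv j+1\pmod d\ \text{ and }\ j<K-1,\\1,&i=d\ \text{ and }\ j=K-1,\\2,&i\not\equiv j+1\pmod d.\end{cases}$$
Put $A_0=B_0=I$ and
$$A_i=A_{i-1}+\Lambda_iB_{i-1},\qquad B_i=A_{i-1}-\Lambda_iB_{i-1}.$$
Our seed is $T=A_d$. Both $A_d$ and $B_d$ have degree at most $2d$.

**The doubling structure.** Write $Y|_C$ for the rows of $Y$ indexed by $C$. We claim that for $1\le i\le d$ and each coset $C$ of $\Gamma_i$, there is a doubling matrix $F$ with
$$\begin{bmatrix}A_d|_C\\B_d|_C\end{bmatrix}=F\begin{bmatrix}A_{i-1}|_C\\(\Lambda_iB_{i-1})|_C\end{bmatrix}.\tag{5.1}$$
For $i=d$, take $F=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$. For $i<d$, split $C$ into two cosets $C',C''$ of $\Gamma_{i+1}$. Adding $v_{i+1}$ interchanges them. Let $U=A_{i-1}|_C$, and let $V$ be $(\Lambda_iB_{i-1})|_C$ with its rows in $C''$ negated.

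The rows of $A_i|_{C'}$ and $(\Lambda_{i+1}B_i)|_{C'}$ are then monomial multiples of the rows of $U+V$, each used once. The same holds for $C''$ and $U-V$. By downward induction, the left side of (5.1) is a row permutation of
$$\begin{bmatrix}X(U+V)\\Y(U-V)\end{bmatrix}=\begin{bmatrix}X&X\\Y&-Y\end{bmatrix}\begin{bmatrix}U\\V\end{bmatrix}$$
with $X,Y$ doubling. This proves the claim.

For $i=1$, the last factor in (5.1) has exactly one nonzero entry in each row and column, and that entry is a monomial. So the two cosets of $\Gamma_1$ give doubling matrices $M_0,M_1$ of order $K$ that together contain all rows of $T$. In particular, the entries of $\mathcal T$ lie in $\{0,\pm1\}$.

**The entries near the diagonal.** Expanding the recursion gives
$$T=\sum_{\epsilon\in\{0,1\}^d}(-1)^{\epsilon_1\epsilon_2+\dots+\epsilon_{d-1}\epsilon_d}\,\Lambda_d^{\epsilon_d}\cdots\Lambda_1^{\epsilon_1}.$$
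Number the rows and columns of infinite block Toeplitz matrices from 0. The one associated with $\Lambda_i$ sends $e_p$ to $-e_{p+1}$ if $i\equiv p+1\pmod d$. Otherwise it sends $e_p$ to $-e_{p'}$ for some $p'>p+K$.

Let $p=td+i$ with $0\le i<d$. A term applied to $e_p$ uses only moves of the first kind exactly when $\epsilon$ is the indicator of $\{i+1,\dots,i+l\}$ for some $0\le l\le d-i$. For $l\ge1$ its sign is $(-1)^{l-1}(-1)^l=-1$. Therefore
$$\mathcal Te_p=e_p-e_{p+1}-\dots-e_{(t+1)d}+(\text{entries in rows beyond }p+K).\tag{5.2}$$
Thus $T_0$ is unit lower triangular and $T$ is a seed.

**Growth of the inverse.** Let $y=\mathcal T^{-1}e_0$ and $Y_t=y_{td}$. Since $K\ge4d$, (5.2) gives, for $1\le j\le d$,
$$\Big|y_{td+j}-\sum_{i=0}^{j-1}y_{td+i}\Big|\le E_t:=\sum_{p\le(t-3)d}|y_p|.$$
Induction on $j$ yields $|y_{td+j}-2^{j-1}Y_t|\le2^{j-1}E_t$.

We show by induction on $t$ that $\sum_{p\le td}|y_p|\le5Y_t$, and that $Y_t\ge2^{d-2}Y_{t-1}$ for $t\ge1$. The case $t=0$ holds because $Y_0=1$. Suppose both statements hold through $t$. Then $E_t\le5Y_t/4^3\le Y_t/4$, so $Y_{t+1}\ge\frac38\,2^dY_t\ge2^{d-2}Y_t$. Also
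$$\sum_{p\le(t+1)d}|y_p|\le5Y_t+\tfrac54\,2^dY_t\le\big(\tfrac54+\tfrac{10}3\big)Y_{t+1}\le5Y_{t+1}.$$
Hence $Y_t\ge2^{(d-2)t}$. Taking $t=m/d-1$ finishes the proof. ∎

*Proof of Theorem 3.6.* Let $n$ be a large power of two. Choose a power of two $d$ with $\frac14\log_2n<d\le\frac12\log_2n$. Then $K=2^d\le\sqrt n$, and $N=n/(2K)>4d$ is the order of a Sylvester matrix. Propositions 3.2 and 3.5 give
$$\log_2g(\mathcal H_n)\ge\Big(1-\frac2d\Big)\Big(\frac n2-4dK\Big)-d-\log_2n=\frac n2-\mathcal O\Big(\frac n{\log n}\Big).$$

For the upper bound, take $H\in\mathcal H_n$ partially pivoted and put $r_0=2n/\log_2n$. Entries at most double at each step, so those of the active block of order $r$ are bounded by $2^{n-r}$. This suffices when $r\ge r_0$.

When $r<r_0$, the active block is $nH_{22}^{-T}$ by Lemma 2.1, and $\det H_{22}$ is a nonzero integer. Cramer's rule and Hadamard's inequality bound its entries by $nr^{r/2}$. For large $n$,
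$$\log_2(nr^{r/2})\le\log_2n+n-\frac{n(\log_2\log_2n-1)}{\log_2n}\le n-r_0.\qquad ∎$$

## 6. Proofs of results in Section 4

*Proof of the upper bound in Theorem 4.1.* We may assume that $Q=LU$ is partially pivoted and has order $n$. It suffices to bound row $i$ of $Q^{(k)}$ for $i\ge k$. This row is $\gamma^TQ$, where $\gamma=e_i+\sum_{j<k}\gamma_je_j$ and $\gamma^TLe_j=0$ for $j<k$. Its entries are at most $\|\gamma\|_1\|Q\|_{\max}$ in magnitude, so we bound $\|\gamma\|_1$.

Put $r=n-k+1$. For $j<k$ we have $|\gamma_j|\le\sum_{l>j}|\gamma_l|$. Hence $\sum_{l>s}|\gamma_l|\le2^{k-1-s}$ for $0\le s<k$. Since $\gamma$ has at most $k$ nonzero entries, every integer $s\ge0$ satisfies
$$\|\gamma\|_1\le s\|\gamma\|_\infty+2^{n-r-s}.\tag{6.1}$$

The vector $Q^T\gamma$ has at most $r$ nonzero entries, each bounded by $\mu\|\gamma\|_1$. Multiplying it by $Q$ gives $\|\gamma\|_\infty\le\|\gamma\|_1/t$, where $t=1/(r\mu^2)$.

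If $t\ge1$, use (6.1) with an integer $s\ge0$ in $[t-2,t-1]$. If $t<1$, use $s=0$. In both cases,
$$\|\gamma\|_1\le4\max(1,t)\,2^{n-r-t}\le4(r+t)\,2^{n-(r+t)}.$$
Now $r+t\ge2\sqrt{rt}=2/\mu\ge2$, and $x2^{-x}$ decreases for $x\ge2$. The bound follows. ∎

For the lower bound, we split a banded version of Wilkinson's lower triangular factor into a well-conditioned part and an isometry. The first part can be orthogonalized without losing flatness. The isometry carries the growth.

Let $n$ be large, $q=\lceil\log_2n\rceil$ and $K=q^{12}$. Let $N$ be the largest multiple of 4 with $m:=NK<n$. We write $\widetilde{\mathcal O}(x)$ for a quantity bounded by $x$ times an absolute power of $q$. In this section a vector is *flat* if its $\infty$-norm is $\widetilde{\mathcal O}(n^{-1/2})$, and *small* if its 2-norm is $\widetilde{\mathcal O}(n^{-1/2})$.

### 6.1. The well-conditioned factor

Let $w(z)=1-z-\dots-z^q$, and let $\lambda\in(3/2,2)$ satisfy $w(1/\lambda)=0$. Then $\lambda=2-\lambda^{-q}$, so
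$$\lambda^q\ge2^q\big(1-\tfrac q2(2/3)^q\big)\ge2^{q-1}.$$
Thus $\lambda\ge2(1-1/n)$, and
$$\lambda^j\ge2^{j-2}\qquad(0\le j\le n).\tag{6.2}$$

Write $w=(1-\lambda z)p$. The coefficients $p_i=\lambda^{-1}+\dots+\lambda^{-(q-i)}$, for $0\le i<q$, are positive and decreasing. By the Eneström–Kakeya theorem, $p$ has no zero in the open unit disc. Neither does $f=(\lambda-z)p$, and $|f|=|w|$ on the unit circle.

Let $|z|=1$ and $t=|1-z|$. If $t\le1/(2q)$, then $|w(z)|\ge q-1-(q+1)/4\ge1$. Otherwise the identities $(1-z)w=1-2z+z^{q+1}$ and $|1-2z|^2=1+2t^2$ give
$$|w(z)|\ge\frac{\sqrt{1+2t^2}-1}{t}\ge\frac t2\ge\frac1{4q}.$$
Hence $1/(4q)\le|f|\le2q$ on the closed disc.

Let $T$ now denote the lower triangular Toeplitz matrix of order $m$ with symbol $f$. Its inverse has symbol $1/f$, so
$$\|T\|_2\le2q,\qquad\|T^{-1}\|_2\le4q.\tag{6.3}$$
In blocks of order $K$, the matrix $T$ is bidiagonal, with diagonal block $T_0$ and subdiagonal block $T_1$.

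Let $S=L_SU_S\in\mathrm O(N/2)$ be a partially pivoted row permutation of the discrete Hartley matrix, so that $\|S\|_{\max}\le2/\sqrt N$. With $E=\operatorname{diag}((-1)^i)$, put
$$F=\frac1{\sqrt2}\begin{bmatrix}S&S\\ES&-ES\end{bmatrix},\qquad L_F=\begin{bmatrix}L_S&0\\EL_S&EL_SE\end{bmatrix}.$$
Then $F$ is orthogonal and partially pivoted, with unit lower triangular factor $L_F$. Let $\mathcal U_x$ be the range of $Fe_x\otimes I_K$. These spaces decompose $\mathbb R^m$ orthogonally, and their unit vectors are flat. Put $\mathcal V_x=T(\mathcal U_1+\dots+\mathcal U_x)$.

**Lemma 6.1.** *Every unit vector in $\mathcal V_x\cap\mathcal V_{x-1}^\perp$ is flat, uniformly in $x$.*

*Proof.* The two halves of the columns of $F$ span the spaces $\{v:v_{i+N/2}=\pm(-1)^iv_i\}$, with indices modulo $N$. The cyclic shift $Z$ interchanges these spaces. A circulant $C$ of order $m$ and cyclic bandwidth at most $K$ has the form $I\otimes C_0+Z\otimes C_1+Z^T\otimes C_{-1}$. Hence
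$$C\,\mathcal U_x\perp\mathcal U_y\quad\text{if }x\ne y\text{ lie in the same half of }\{1,\dots,N\}.\tag{6.4}$$

Let $G=T^TT$, and take $C$ to be the circulant with symbol $|f|^2$. Both have spectrum in $[(4q)^{-2},4q^2]$, and $G-C$ is supported on the first and last $q$ indices.

As in [7], we approximate $C^{-1}$ by a polynomial in $C$:
$$C'=\frac1{4q^2}\sum_{j=0}^{q^6}\Big(I-\frac C{4q^2}\Big)^j .$$
This circulant has bandwidth at most $q^7\le K$, and $\|C^{-1}-C'\|_2\le16q^2e^{-q^2/64}\le1/n$. If $u$ is flat, then so are $C'u$ and $C^{-1}u$. Using $G^{-1}-C^{-1}=G^{-1}(C-G)C^{-1}$, we conclude that
$$(G-C)u\ \text{ and }\ (G^{-1}-C')u\ \text{ are small whenever }u\text{ is flat}.\tag{6.5}$$

Let $Tv$ be a unit vector as in the statement. Then $v\in\sum_{y\le x}\mathcal U_y$ and $Gv\in\sum_{y\ge x}\mathcal U_y$, and both have 2-norm $\widetilde{\mathcal O}(1)$.

If $x\le N/2$, write $v=u+u'$ with $u\in\mathcal U_x$ and $u'\in\sum_{y<x}\mathcal U_y$. Then $u$ is flat. From $u'^TGv=0$ and (6.4),
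$$u'^TGu'=-u'^T(G-C)u.$$
By (6.5), $u'$ is small, so $v$ is flat.

If $x>N/2$, write $Gv=u+u'$ with $u\in\mathcal U_x$ and $u'\in\sum_{y>x}\mathcal U_y$. From $u'^Tv=0$ and (6.4),
$$u'^TG^{-1}u'=-u'^T(G^{-1}-C')u.$$
Again $u'$ is small, and $v=G^{-1}u+G^{-1}u'$ is flat by (6.5).

In both cases $Tv$ is flat, since $T$ has bandwidth $q$ and norm at most $2q$. ∎

### 6.2. The isometry

For a positive vector $\gamma$, put $\nu_j^2=\sum_{i\ge j}\gamma_i^2$. The generalized Helmert matrix $B_\gamma$ [16] has one column fewer than it has rows, and
$$B_\gamma e_j=\frac{\nu_{j+1}}{\nu_j}\Big(e_j-\frac{\gamma_j}{\nu_{j+1}^2}\sum_{i>j}\gamma_ie_i\Big).$$
Its columns are orthonormal and orthogonal to $\gamma$.

Let $s=aK$, where $a\ge2$ is an integer and $s\le n/4$. Put $\kappa=(1-\lambda^{-2})^{-1/2}$, so that $4/3\le\kappa^2\le9/5$. Define $\gamma\in(0,1]^{m+1}$ by
$$\gamma_i=1\quad(i\le s),\qquad\gamma_i=\lambda^{s+1-i}\quad(s<i\le m),\qquad\gamma_{m+1}=\kappa\lambda^{s-m}.$$
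Then $\nu_j^2=s+1-j+\kappa^2$ for $j\le s$, and $\nu_j=\kappa\lambda^{s+1-j}$ for $j>s$. The matrix $B=B_\gamma$ has three properties.

**(B1)** $\|B\|_\infty=\mathcal O(q)$. Indeed, for $i>j$ we have $|B_{ij}|\le1/(s+1-j)$ if $j\le s$, and $|B_{ij}|\le\lambda^{j+1-i}$ if $j>s$.

**(B2)** If $j\le s$, then $B_{jj}\ge1/\sqrt2$ and $|B_{ij}|\le\frac34B_{jj}$ for $i>j$. This follows from $\nu_{j+1}^2\ge4/3$.

**(B3)** If $j>s$, then $BTe_j$ agrees with $e_j-e_{j+1}-\dots-e_{j+q}$ in its first $m$ rows. Indeed, on the indices $s+1,\dots,m$, the matrix $B$ is lower triangular Toeplitz with symbol $(1-\lambda z)/(\lambda-z)=w/f$.

### 6.3. The flat growth model

*Proof of the lower bound in Theorem 4.1.* We twice use the spherical cap bound [1]: if $\theta$ is a uniform unit vector in dimension at least $K$ and $v$ is fixed, then
$$\mathbb P\big(|v^T\theta|>qK^{-1/2}\|v\|_2\big)\le2e^{-q^2/2}<n^{-3}.\tag{6.6}$$

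**A dominant matrix.** Take independent Haar matrices $O_1,\dots,O_a\in\mathrm O(K)$, and put $R_x=T_0^{-1}O_x^T$ for $x\le a$. For $a<x\le N$, put $O_x=R_x=I$. Define
$$\Omega=\bigoplus_xO_x,\qquad Y=\Omega\,T\,(L_F\otimes I_K)\bigoplus_xR_x .$$
The matrix $Y$ is lower triangular, with diagonal blocks $I$ for $x\le a$ and $T_0$ for $x>a$. For $x\le a$ and $i>x$, its $(i,x)$ block is
$$O_i\big((L_F)_{ix}T_0+(L_F)_{i-1,x}T_1\big)T_0^{-1}O_x^T .$$
The factor before $O_x^T$ is independent of $O_x$ and has norm $\mathcal O(q^2)$ by (6.3). By (6.6) and a union bound, we may fix the $O_x$ so that all entries of these blocks are $\mathcal O(q^{-3})$.

Now consider the columns of $BY$, which vanishes above its diagonal.

- If $j\le s$, then (B1) shows that $BYe_j$ differs from $Be_j$ only below the diagonal, by entries of size $\mathcal O(q^{-2})$. By (B2), its diagonal entry is largest. Its last $K+1$ entries have 2-norm at most $1+\sqrt{K+1}\,\mathcal O(q^{-2})=\mathcal O(q^4)$.
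- If $j>s$, then $BYe_j$ is a combination of $BTe_j,BTe_{j+K},\dots$, with first coefficient 1 and all coefficients in $[-1,1]$. By (B3) and $K>q$, these vectors have disjoint supports in the first $m$ rows. So the diagonal entry is 1 and is largest among those rows. The last $K+1$ entries have 2-norm $\mathcal O(q^2)$, by (B3), (B1) and $\|Ye_j\|_\infty\le2q$.

By (6.6) again, some $O_*\in\mathrm O(K+1)$ maps the last $K+1$ entries of every column to entries of size $\mathcal O(1/q)$. With $\Omega_*=I_{m-K}\oplus O_*$, the first $m-K$ columns of $\Omega_*BY$ form a dominant matrix.

**Flatness.** Let $Q_0$ be the orthogonal QR factor of $Y$. The first $xK$ columns of $Y$ span $\Omega\mathcal V_x$, and $\|\Omega\|_\infty\le\sqrt K$. So Lemma 6.1 shows that every column of $Q_0$ is flat. By (B1) and $\|\Omega_*\|_\infty\le\sqrt{K+1}$, the first $m$ columns of
$$Q_1=\Omega_*\big[\,BQ_0,\ \gamma/\nu_1\,\big]\in\mathrm O(m+1)$$
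are flat. Its last column has entries bounded by $s^{-1/2}$, because $\nu_1\ge\sqrt s$ and $\nu_{m-K+1}\le1$.

We spread that column over the last $s$ columns. Let $\mathbf 1\in\mathbb R^s$ be the all-ones vector, and put
$$V=[\,B_{\mathbf 1},\ \mathbf 1/\sqrt s\,]\in\mathrm O(s),\qquad k=m+1-s,\qquad Q=Q_1(I_k\oplus V^T).$$
As in (B1), $\|B_{\mathbf 1}\|_\infty=\mathcal O(q)$. Therefore
$$\|Q\|_{\max}\le\frac1s+\eta,\qquad\eta=\frac{q^{C_0}}{\sqrt n},\tag{6.7}$$
for an absolute constant $C_0$.

**Growth.** Since $k\le m-K$, the first $k$ columns of $Q$ are a dominant matrix times an upper triangular matrix. So Lemma 2.1 applies. The vector $Q_{22}\mathbf 1/\sqrt s$ consists of the last $s$ entries of $\Omega_*\gamma/\nu_1$, and so has norm $\nu_{k+1}/\nu_1\le\lambda^{s-k}$. Hence $\rho(Q)\ge\lambda^{k-s}/s$. By (6.2) and $m\ge n-4K$,
$$\log_2\rho(Q)\ge n-2s-\mathcal O(K).\tag{6.8}$$

Finally, let $2\eta\le\mu\le1$. Take $s$ to be the least multiple of $K$ that is at least $\max\{2K,\,1/(\mu-\eta)\}$. Then
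$$s\le\frac1\mu+\frac{2\eta}{\mu^2}+2K\le\frac n4 .$$
By (6.7), $Q\in\mathcal F_n(\mu)$. The stated lower bound follows from (6.8) for a sufficiently large absolute constant $C$. In the range given in the last assertion of the theorem, the error terms in both bounds are $o(1/\mu)$. ∎
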